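# Sharp Bounds on the Randomization Variance from Neyman's Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-adaptive confidence intervals for a sample average treatment effect rest on an upper confidence bound for the variance $V$ of the rescaled difference in means. For bounded outcomes, Freidling (2026) bounds $V$ by Neyman's estimator plus a margin of order $\sqrt{\log(1/\delta)/n}$. We show that, for equally sized arms and outcomes in $[0,1]$, a margin of about $8\log(1/\delta)/n$ suffices, and that the constant 8 is optimal. This is a special case of an inequality for arbitrary arm sizes, whose $n^{-1/2}$-term vanishes with the imbalance and has the optimal constant for every allocation ratio. We also find the asymptotically optimal constant in the corresponding bound for the expectation of Neyman's estimator. It improves Freidling's constant in balanced designs and shows that the latter is too small in some unbalanced ones. As a consequence, balanced experiments admit finite-sample confidence intervals without the additive range term of empirical Bernstein intervals.

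## 1. Introduction

Design-based inference holds the units of an experiment and their potential outcomes fixed, so that every probability refers to the random assignment. The usual target is the sample average treatment effect (SATE)
$$\tau_n=\frac1n\sum_{i=1}^n\big(Y_i(1)-Y_i(0)\big).$$
A completely randomized experiment (CRE) treats a uniformly drawn set of $n_1$ units and keeps the other $n_0=n-n_1$ as controls. The SATE is estimated by the difference in means $\hat\tau_n$.

The variance $V=\operatorname{Var}(\sqrt n\,\hat\tau_n)$ is unknown and is commonly replaced by the estimator $\hat V_{\rm ney}$ of Neyman (1923), which satisfies $\mathbb E[\hat V_{\rm ney}]\ge V$. For finite-sample coverage we must also know how far $\hat V_{\rm ney}$ can fall below $V$ in the one experiment that was run. Theorem 4.3 of Freidling (2026) addresses this question for outcomes in $[a,b]$. It states that, with probability at least $1-\delta$,
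$$V^{1/2}\le\mathbb E[\hat V_{\rm ney}]^{1/2}\le\hat V_{\rm ney}^{1/2}+(b-a)\sqrt{\frac{c\log(1/\delta)}{n}},\tag{1}$$
where
$$c=\frac{n(n_0^2+n_1^2)^2}{n_0n_1^3(n_0-1)+n_1n_0^3(n_1-1)}.$$
(That preprint exists in more than one version. All our comparisons concern the version containing this statement.)

On the scale of $V$, the margin in (1) has order $n^{-1/2}$. This is the size of the fluctuations of $\hat V_{\rm ney}$, so the rate may look unimprovable. In a balanced design, however, fluctuations of this size require heterogeneous treatment effects, and heterogeneity also biases $\hat V_{\rm ney}$ upwards. We show that the bias absorbs the fluctuations up to a term of order $1/n$.

The table summarizes our results for $[a,b]=[0,1]$, with $\pi=n_1/n\le1/2$ and $L=\log(1/\delta)$. Factors tending to one are omitted.

| Quantity | Inequality (1) | This article |
|---|---|---|
| Margin for $V$ when $n_0=n_1$ | $4\sqrt{\hat V_{\rm ney}L/n}+4L/n$ | $8L/n$ |
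| Leading constant $c$ for $V^{1/2}$ | $\left(\frac{n_0}{n_1}+\frac{n_1}{n_0}\right)^2$ | $\frac12\left(\frac{n_0}{n_1}-\frac{n_1}{n_0}\right)^2$ |
| Constant $c$ for $\mathbb E[\hat V_{\rm ney}]^{1/2}$ | $\left(\frac{n_0}{n_1}+\frac{n_1}{n_0}\right)^2$ | $\left(\pi\log\frac1{1-\pi}\right)^{-1}$ |

None of the three constants in the last column can be lowered. Our proofs do not use (1).

### 1.1. Related Work

Freidling (2026) is the closest work and provides the framework used here. Sandoval et al. (2026) also construct non-asymptotic intervals for the SATE, including variance-adaptive ones based on cross-fitting.

Upper confidence bounds for the variance of a single population are due to Maurer and Pontil (2009) for independent data and to Bardenet and Maillard (2015) for sampling without replacement. Martinez-Taboada and Ramdas (2025) sharpen the former. These bounds all have margins of order $n^{-1/2}$ in general. Two asymptotic results complement ours. Aronow, Green and Lee (2014) identify the smallest consistently estimable upper bound on $V$. Chen, Kiesel and Woody (2026) bound the coverage of the Wald interval under balanced allocation when a few units dominate.

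Several of our tools are borrowed. Absorbing a linear fluctuation into a quadratic term is the idea behind offset Rademacher processes (Liang, Rakhlin and Sridharan, 2015). We treat quadratic forms by the Gaussian linearization of Hsu, Kakade and Zhang (2012), and linear forms by the inequalities of Barber (2024). Lee and Kim (2026) have since refined the lower-order factor in her Hoeffding bound. Martingale arguments for sampling without replacement go back to Serfling (1974).

### 1.2. Organization of the Article

Section 2 fixes the assumptions. Section 3 shows the cancellation in its simplest form, for independent fair coins. Section 4 contains the main theorems for CREs, their optimality, the resulting confidence intervals and an extension to stratified designs. Section 5 discusses limitations. The proofs for Section 4 are in the appendix.

## 2. Setting

Each unit $i\in[n]:=\{1,\dots,n\}$ has fixed potential outcomes $Y_i(0)$ and $Y_i(1)$. It receives treatment $Z_i\in\{0,1\}$, and we observe $Y_i=Y_i(Z_i)$. Two assumptions are in force throughout.

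**Assumption 1** (Randomized Experiment). The vector $Z=(Z_1,\dots,Z_n)$ is drawn from a known design and is the only source of randomness.

**Assumption 2** (Boundedness). All potential outcomes belong to a known interval $[a,b]$ with $a<b$.

We write $\|\cdot\|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. We also set
$$H_n:=\sum_{j=1}^n\frac1j,\qquad n':=n-H_n,\qquad\Gamma:=\frac{n-1}{n'}=1+\mathcal O\Big(\frac{\log n}{n}\Big).$$

## 3. Independent Assignment

### 3.1. A Concentration Inequality

Efron (1969) observed that sums of symmetric variables with a common centre can be studentized without a range term. The next result allows arbitrary, unequal centres at a cost of order $1/N$ in the variance.

**Proposition 3.1.** *Let $X_i=\mu_i+\varepsilon_is_i$ for $i\in[N]$, where the $\varepsilon_i$ are independent fair signs, $\mu_i\in\mathbb R$ and $|s_i|\le B$ for some $B>0$. Let $\hat V=\frac1{N-1}\sum_i(X_i-\bar X)^2$ and $\alpha\in(0,1)$, and suppose $\ell:=\log(3/\alpha)<N/2$. With probability at least $1-\alpha$,*
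$$|\bar X-\bar\mu|\le\sqrt{\frac{2\ell}{N-2\ell}\Big(\hat V+\frac{2B^2\ell}{N}\Big)}.$$

*Proof.* Put $d_i=\mu_i-\bar\mu$ and $T=\sum_i\varepsilon_is_i=N(\bar X-\bar\mu)$. Expanding $\sum_i(X_i-\bar\mu)^2$ in two ways gives
$$(N-1)\hat V+\frac{T^2}{N}=\|s\|^2+R,\qquad R:=\|d\|^2+2\sum_i\varepsilon_is_id_i.$$
Since $\cosh x\le e^{x^2/2}$,
$$\mathbb E\big[e^{-R/(2B^2)}\big]\le\exp\Big(-\frac{\|d\|^2}{2B^2}+\frac{\sum_is_i^2d_i^2}{2B^4}\Big)\le1.$$
Hence $R\ge-2B^2\ell$ with probability at least $1-\alpha/3$. By Hoeffding's (1963) inequality, $T^2\le2\ell\|s\|^2$ with probability at least $1-2\alpha/3$. On both events, $T^2\le2\ell(N\hat V+T^2/N+2B^2\ell)$, which rearranges to the claim. ∎

### 3.2. Bernoulli Trials and Matched-Pair Designs

In a Bernoulli trial with treatment probability $1/2$, take $N=n$ and $X_i=(2Z_i-1)(2Y_i-a-b)$. In a matched-pair design, take $N=n/2$ and let $X_i$ be the treated minus the control outcome in pair $i$.

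In both cases $\bar\mu=\tau_n$ and we may take $B=b-a$, so Proposition 3.1 is a confidence interval for the SATE. If $\hat V$ stays away from zero, its half-length is $\sqrt{2\ell\hat V/N}+\mathcal O(N^{-3/2})$. The empirical Bernstein intervals for these designs carry an extra term of order $1/N$.

## 4. Completely Randomized Assignment

We write $Z\sim\mathrm{CRE}(n_0,n_1)$ and assume $2\le n_1\le n_0$. The ordering loses nothing, as the arms can be relabelled. Define
$$\pi:=\frac{n_1}{n},\qquad\gamma:=\frac{n_0}{n_1}-\frac{n_1}{n_0}=\frac1\pi-\frac1{1-\pi}\ge0.$$
Let $S(1)$, $S(0)$ and $S(\tau)$ be the variances, with divisor $n-1$, of the $Y_i(1)$, the $Y_i(0)$ and their differences. Let $\hat S(k)$ be the sample variance of the observed outcomes in arm $k$, with divisor $n_k-1$. It is unbiased for $S(k)$, and Neyman's formulas read
$$V=\frac{S(1)}{\pi}+\frac{S(0)}{1-\pi}-S(\tau),\qquad\hat V_{\rm ney}=\frac{\hat S(1)}{\pi}+\frac{\hat S(0)}{1-\pi}.$$

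### 4.1. Concentration of Neyman's Variance Estimator

Our main result compares $\hat V_{\rm ney}$ with $V$ directly, without passing through $\mathbb E[\hat V_{\rm ney}]$.

**Theorem 4.1.** *Suppose $Z\sim\mathrm{CRE}(n_0,n_1)$ and $\delta\in(0,0.6]$. Set $K:=\frac1{2\pi^3(1-\pi)}+\frac{\gamma^2}2$. With probability at least $1-\delta$,*
$$V^{1/2}\le\Big(\hat V_{\rm ney}+\frac{K(b-a)^2\log(1/\delta)}{n'}\Big)^{1/2}+(b-a)\,\gamma\sqrt{\frac{\log(1/\delta)}{2n'}}.\tag{2}$$
*In particular, if $n_0=n_1$, then with probability at least $1-\delta$,*
$$V\le\hat V_{\rm ney}+\frac{8(b-a)^2\log(1/\delta)}{n-H_n}.\tag{3}$$

The proof, in Appendix B.1, starts from an exact decomposition of $V-\hat V_{\rm ney}$. One linear term is proportional to $\gamma$. A second is offset by the heterogeneity of the effects, as in Section 3. Centring at the sample means adds a quadratic term. This term does not raise the constant 8, because it can only be large when the outcome means are far from $a$ and $b$, and then the second linear term has a smaller bound.

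If one wants to bound the larger quantity $\mathbb E[\hat V_{\rm ney}]$, there is no bias to exploit. The next theorem keeps the form of (1) and identifies the right constant.

**Theorem 4.2.** *Suppose $Z\sim\mathrm{CRE}(n_0,n_1)$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$V^{1/2}\le\mathbb E[\hat V_{\rm ney}]^{1/2}\le\hat V_{\rm ney}^{1/2}+(b-a)\sqrt{\frac{c^\star\log(1/\delta)}{n}},\tag{4}$$
*where*
$$c^\star:=\frac{n^2}{(1-\epsilon)\,n_1(n-1)\log\frac{n-1}{n_0}},\qquad\epsilon:=\min\Bigg\{\frac12,\ \frac1n+\frac{\frac{H_{n_1-1}}{n_1-1}+\frac{H_{n_0}}{n}}{\log\frac{n-1}{n_1}}\Bigg\}.$$
*Uniformly in $n_0\ge n_1$,*
$$c^\star=\frac{1+\mathcal O(\log(n_1)/n_1)}{\pi\log\frac1{1-\pi}}.$$

The proof, in Appendix B.2, reveals the control units one at a time. The sum of squares of the controls grows while that of the remaining units shrinks, and one supermartingale follows both.

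In balanced designs, $c^\star\le3.75$ at $n=100$ and $c^\star\le2.99$ at $n=1000$, with limit $2/\log2\approx2.885$. The constant in (1) is $4n/(n-2)$.

### 4.2. Optimality

The following lower bounds are proved in Appendix B.3.

**Proposition 4.3.** *Let $[a,b]=[0,1]$. In (i) and (ii), fix $\delta\in(0,1/2)$ and put $z_\delta:=\Phi^{-1}(1-\delta)$.*

*(i) Let $n\to\infty$ with $\pi<1/2$ fixed, and let $t<\gamma z_\delta/2$. There are populations with $\lim V>0$ and*
$$\liminf\,\mathbb P\big(V^{1/2}>\hat V_{\rm ney}^{1/2}+t/\sqrt n\big)>\delta.$$

*(ii) Let $n_0=n_1\to\infty$ and $t<4z_\delta^2$. There are populations with $\lim V>0$ and*
$$\liminf\,\mathbb P\big(V>\hat V_{\rm ney}+t/n\big)>\delta.$$

*(iii) Fix $n_0$ and $n_1$. If (4) holds for all populations and all $\delta\in(0,1)$ with a constant $c$ in place of $c^\star$, then $c\ge\big(\pi\log\frac1{1-\pi}\big)^{-1}$.*

Recall that $z_\delta^2\sim2\log(1/\delta)$ as $\delta\to0$. Hence neither the coefficient $\gamma$ in (2) nor the constant 8 in (3) can be replaced by a smaller number that works for all $\delta$. Moreover, for a fixed allocation ratio, a margin of order $1/n$ can be added to Neyman's estimator to bound $V$ if and only if the design is balanced.

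*Remark.* Part (iii) contradicts the constant in (1) for some unbalanced designs, and the failure occurs at ordinary confidence levels. Take $n_1=100$, $n_0=200$ and $\delta=0.05$. Let $Y_i(1)=1$ for seven units and let all other potential outcomes be zero. Then
$$\mathbb E[\hat V_{\rm ney}]=\frac{3\cdot7\cdot293}{300\cdot299}>0.068,\qquad\frac{c\log20}{300}<0.063.$$
So the second inequality in (1) fails whenever $\hat V_{\rm ney}=0$, which has probability $\prod_{j=0}^6\frac{200-j}{300-j}>0.056$. The derivation of (1) obtains an entropy bound for $e^{\lambda\hat V_{\rm ney}}$ through a step that needs $\lambda\ge0$, and then uses it for $\lambda<0$. Theorem 4.2 is a valid replacement.

### 4.3. Confidence Intervals

Let $\bar V_\delta$ be the square of the smaller of the right-hand sides of (2) and (4). Both are increasing functions of $\hat V_{\rm ney}$, so the events on which they fall below $V^{1/2}$ are nested. Therefore $\mathbb P(V\le\bar V_\delta)\ge1-\delta$, with no union bound. Appendix B.4 derives the following intervals.

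**Proposition 4.4.** *Suppose $Z\sim\mathrm{CRE}(n_0,n_1)$ and $0<\delta<\alpha\le0.6$. Put $\ell:=\log\frac2{\alpha-\delta}$. The interval*
$$\Bigg[\hat\tau_n\pm\Bigg(\sqrt{\Big(1+\frac{\Gamma-1}{\pi(1-\pi)}\Big)\frac{2\ell\bar V_\delta}{n'}}+\frac{(b-a)\ell}{3\pi(1-\pi)n'}\Bigg)\Bigg]$$
*covers $\tau_n$ with probability at least $1-\alpha$. If $n_0=n_1$, so does $\big[\hat\tau_n\pm\sqrt{2\ell\bar V_\delta/n'}\big]$, and hence so does*
$$\Bigg[\hat\tau_n\pm\sqrt{\frac{2\ell}{n'}\Big(\hat V_{\rm ney}+\frac{8(b-a)^2\log(1/\delta)}{n'}\Big)}\Bigg].\tag{5}$$

Because the margin in (3) is so small, little of the error budget has to be spent on it. With $\delta=\alpha/n$ and $\hat V_{\rm ney}$ bounded away from zero, the half-length of (5) is
$$\sqrt{\frac{2\hat V_{\rm ney}\log(2/\alpha)}{n}}+\mathcal O\Big(\frac{\log n}{n^{3/2}}\Big).$$
The Bernstein interval of Freidling (2026, Prop. 4.4) has $\log(3/\alpha)$ in the leading term and a remainder of order $1/n$.

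In the numerical example of that article, $n=1000$, $\pi=1/2$, $\alpha=0.05$, $[a,b]=[0,1]$ and $\hat V_{\rm ney}=1/11$. There the Bernstein interval is about 2.47 times as long as the Wald interval. For (5) with $\delta=\alpha/3$, the ratio is about 1.71.

### 4.4. Stratified Randomized Experiments

Suppose independent CREs are run in $J$ strata of sizes $N_1,\dots,N_J$, with at least two units in every arm of every stratum. The estimator $\hat\tau_n$ is the average of the stratum estimators with weights $N_j/n$. In terms of the stratum-level quantities,
$$V=\operatorname{Var}(\sqrt n\,\hat\tau_n)=\sum_j\frac{N_j}{n}V^j,\qquad\hat V^{\rm S}:=\sum_j\frac{N_j}{n}\hat V^j_{\rm ney}.$$

**Proposition 4.5.** *Let $\delta\in(0,1)$. Inequality (4) holds for $\hat V^{\rm S}$ with the largest of the stratum constants $c^\star$. If every stratum is balanced, then with probability at least $1-\delta$,*
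$$V\le\hat V^{\rm S}+\kappa(b-a)^2\,\frac{8\log(1/\delta)+2J\log2}{n},\qquad\kappa:=\max_j\frac{N_j}{N_j-H_{N_j}}.$$

The proof is in Appendix B.5. The second bound has a margin of smaller order than $n^{-1/2}$ whenever $J=o(\sqrt n)$.

## 5. Discussion

The amount by which Neyman's estimator can underestimate the randomization variance is governed by the imbalance of the design. The worst case is of order $\gamma/\sqrt n$ for unequal arms and of order $1/n$ for equal arms. This gives a finite-sample reason to prefer balanced allocation.

Our optimality claims concern the variance bounds, with constants required to hold for all $\delta$. For one fixed $\delta$, a gap remains between $4z_\delta^2$ and $8\log(1/\delta)$. We also do not claim that $K$ is optimal in unbalanced designs.

The intervals of Proposition 4.4 keep a Chernoff factor in place of the normal quantile, so they are not asymptotically shortest. For a single bounded mean, the normal quantile is attained by Ming et al. (2026) and by Martinez-Taboada and Ramdas (2026). Any sharper deviation bound for $\hat\tau_n$ that is increasing in $V$ can be combined with $\bar V_\delta$ in the same way. We leave open whether regression-adjusted variance estimators enjoy a similar cancellation.

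## Appendix A. Concentration Inequalities in the Literature

In both appendices we rescale to $[a,b]=[0,1]$. For $Z\sim\mathrm{CRE}(n_0,n_1)$ we write
$$p:=\pi,\qquad q:=1-\pi,\qquad\xi_i:=\frac{Z_i-p}{pq},\qquad\sigma^2:=\frac{\Gamma}{4p^2q^2}.$$
The first result consists of Barber's Hoeffding and Bernstein inequalities (Theorems 4 and 6 of the arXiv version), applied to the exchangeable variables $2Z_i-1$.

**Theorem A.1** (Barber, 2024). *For every $h\in\mathbb R^n$,*
$$\mathbb E\big[e^{\langle h,\xi\rangle}\big]\le e^{\sigma^2\|h\|^2/2}.\tag{6}$$
*For every $\ell>0$, with probability at least $1-e^{-\ell}$,*
$$\langle h,\xi\rangle\le\frac{\|h\|}{pq}\sqrt{2\Gamma(pq+\Gamma-1)\ell}+\frac{\Gamma\|h\|_\infty\ell}{3pq}.\tag{7}$$

The second follows from the negative association of permutation distributions.

**Theorem A.2** (Joag-Dev and Proschan, 1983). *If $f_1,\dots,f_n$ are non-negative and non-increasing, then $\mathbb E\big[\prod_if_i(Z_i)\big]\le\prod_i\mathbb E[f_i(Z_i)]$.*

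The third adapts the argument of Hsu, Kakade and Zhang (2012).

**Lemma A.3.** *Let $h\in\mathbb R^n$, and let $B$ be symmetric and positive semidefinite with $\sigma^2\operatorname{tr}B\le t<1$. Then*
$$\mathbb E\big[e^{\langle h,\xi\rangle+\xi^TB\xi/2}\big]\le(1-t)^{-1/2}\exp\Big(\frac{\sigma^2\|h\|^2}{2(1-t)}\Big).$$

*Proof.* Let $G$ be a standard normal vector independent of $\xi$. Let $\beta_j$ be the eigenvalues of $B$, and $h_j$ the coordinates of $h$ in an orthonormal eigenbasis. The left-hand side equals $\mathbb E[\exp\langle h+B^{1/2}G,\xi\rangle]$. By (6), this is at most
$$\mathbb E\big[e^{\sigma^2\|h+B^{1/2}G\|^2/2}\big]=\prod_j(1-\sigma^2\beta_j)^{-1/2}\exp\Big(\frac{\sigma^2h_j^2}{2(1-\sigma^2\beta_j)}\Big).$$
Each number $1-\sigma^2\beta_j$ is at least $1-t$, and so is their product. ∎

## Appendix B. Proofs of Section 4

### B.1. Bound on the Randomization Variance

Let $\bar Y(k)$ be the population mean of the $Y_i(k)$, and let $Q_k:=(n_k-1)\hat S(k)$. Define
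$$u_i:=Y_i(1)-\bar Y(1),\qquad v_i:=Y_i(0)-\bar Y(0),\qquad w:=qu+pv,\qquad d:=u-v,$$
$$M:=\frac1n\Big(\frac{q^2}{p}uu^T+\frac{p^2}{q}vv^T\Big).$$

**Lemma B.1.** *We have $\hat\tau_n-\tau_n=\langle w,\xi\rangle/n$ and $(n-1)V=\|w\|^2/(pq)$. Moreover,*
$$(n-1)(V-\hat V_{\rm ney})=A_1+A_2-A_3,$$
*where*
$$A_1:=-\gamma\sum_i\xi_iw_i^2,\qquad A_2:=\xi^TM\xi-2\sum_i\xi_iw_id_i-\|d\|^2,\qquad A_3:=\frac{q}{p^2}\hat S(1)+\frac{p}{q^2}\hat S(0).$$

*Proof.* The quantity $\xi_iw_i+d_i$ equals $u_i/p$ if $Z_i=1$ and $-v_i/q$ if $Z_i=0$. Averaging over $i$ gives the first identity, since $\sum_id_i=0$. The second follows from $u_i^2/p+v_i^2/q-d_i^2=w_i^2/(pq)$.

For the third, note that $\frac{n-1}{p}-\frac q{p^2}=\frac{n_1-1}{p^2}$, and likewise for the control arm. Also $\sum_iZ_iu_i=pq\langle u,\xi\rangle$ and $\sum_i(1-Z_i)v_i=-pq\langle v,\xi\rangle$. Hence
$$(n-1)\hat V_{\rm ney}-A_3=\frac{Q_1}{p^2}+\frac{Q_0}{q^2}=\sum_i(\xi_iw_i+d_i)^2-\xi^TM\xi.$$
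Since $\xi_i\in\{1/p,-1/q\}$, we have $\xi_i^2=1/(pq)+\gamma\xi_i$. Expanding the square finishes the proof. ∎

*Proof of Theorem 4.1.* Let $L:=\log(1/\delta)$. The assumption on $\delta$ gives $L\ge1/2$.

*The term $A_1$.* For $s\ge0$, the second derivative of $s\mapsto\log\mathbb E[e^{-s(Z_i-p)}]$ is $p_s(1-p_s)$, where $p_s=pe^{-s}/(q+pe^{-s})\le p\le1/2$. It is therefore at most $pq$, so $\mathbb E[e^{-s(Z_i-p)}]\le e^{pqs^2/2}$. Theorem A.2 and $|w_i|\le1$ now give, for $\lambda\ge0$,
$$\log\mathbb E[e^{\lambda A_1}]\le\frac{\lambda^2\gamma^2\sum_iw_i^4}{2pq}\le\frac{\lambda^2\gamma^2(n-1)V}{2}.$$
Set $\theta_1:=\gamma\sqrt{(n-1)V/(2L)}$. If $\theta_1>0$, then $\mathbb E[e^{A_1/\theta_1}]\le e^L$. If $\theta_1=0$, then $A_1=0$.

*The term $A_2$.* Put $\mu:=q\bar Y(1)+p\bar Y(0)$ and $r:=\max\{\mu,1-\mu\}\in[1/2,1]$. Since $w_i+\mu\in[0,1]$, we have $|w_i|\le r$.

Numbers in $[0,1]$ with mean $x$ have mean squared deviation at most $x(1-x)$. Using $p\le q$ and then the concavity of $x(1-x)$,
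$$\operatorname{tr}M\le\frac qp\Big(q\bar Y(1)\big(1-\bar Y(1)\big)+p\bar Y(0)\big(1-\bar Y(0)\big)\Big)\le\frac qp\,r(1-r).$$
Set
$$\theta_2:=\frac{2\sigma^2rq}{p}=\frac{\Gamma r}{2p^3q}.$$
We apply Lemma A.3 with $B=2M/\theta_2$, $h_i=-2w_id_i/\theta_2$ and $t=1-r$. The trace bound gives $\sigma^2\operatorname{tr}B\le t$, and
$$\frac{\sigma^2\|h\|^2}{2(1-t)}\le\frac{2\sigma^2r\|d\|^2}{\theta_2^2}=\frac pq\cdot\frac{\|d\|^2}{\theta_2}\le\frac{\|d\|^2}{\theta_2}.$$
The term $-\|d\|^2$ in $A_2$ cancels this contribution, which leaves
$$\mathbb E\big[e^{A_2/\theta_2}\big]\le r^{-1/2}.\tag{8}$$

*Conclusion.* By Hölder's inequality,
$$\log\mathbb E\Big[\exp\Big(\frac{A_1+A_2}{\theta_1+\theta_2}\Big)\Big]\le\frac{\theta_1L+\frac12\theta_2\log(1/r)}{\theta_1+\theta_2}.$$
By Markov's inequality, with probability at least $1-\delta$,
$$A_1+A_2\le2\theta_1L+\frac{\Gamma}{2p^3q}\Big(rL+\frac r2\log\frac1r\Big).$$
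The bracket is at most $rL+(1-r)/2\le L$. We now use Lemma B.1 together with $A_3\ge0$, $\Gamma/(n-1)=1/n'$ and $n'\le n-1$. This yields
$$V\le\hat V_{\rm ney}+\gamma\sqrt{\frac{2VL}{n'}}+\frac{L}{2p^3q\,n'}.$$
Completing the square gives $\big(V^{1/2}-\gamma\sqrt{L/(2n')}\big)^2\le\hat V_{\rm ney}+KL/n'$, which implies (2). For $n_0=n_1$ we have $\gamma=0$ and $K=8$, which is (3). ∎

### B.2. Bound on the Expectation of Neyman's Estimator

For $k\in\{0,1\}$, let $F_k:=(n-1)S(k)$ and $p_k:=(n_k-1)/(n-1)$, so that $\mathbb E[Q_k]=p_kF_k$. Define
$$t_j:=\frac1{j-1}\cdot\frac{n-j}{n-j+1}\cdot\frac{j-n_1-1}{j-n_1}\quad(n_1<j\le n),\qquad T:=\sum_{j=n_1+1}^nt_j.$$
The next lemma holds for all $n_0,n_1\ge2$, whichever is larger.

**Lemma B.2.** *For $\lambda_0,\lambda_1\ge0$,*
$$\mathbb E\big[e^{-\lambda_1Q_1-\lambda_0Q_0}\big]\le\big(1-p_1+p_1e^{-\lambda_1}\big)^{F_1}\big(e^{-\lambda_0}+(1-e^{-\lambda_0})e^{-T}\big)^{F_0}.$$

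*Proof.* For $I\subseteq[n]$, let $\bar Y_I(k)$ be the mean of the $Y_i(k)$ over $I$. Put $f_k(I):=\sum_{i\in I}(Y_i(k)-\bar Y_I(k))^2$, with $f_k(\emptyset)=0$. For $|I|=l\ge1$ and $i\notin I$, the standard update formula is
$$f_k(I\cup\{i\})-f_k(I)=\frac l{l+1}\big(Y_i(k)-\bar Y_I(k)\big)^2=\frac{l+1}l\big(Y_i(k)-\bar Y_{I\cup\{i\}}(k)\big)^2.\tag{9}$$

*The process.* Start from $U_n=[n]$, and obtain $U_{j-1}$ from $U_j$ by deleting a uniformly chosen unit. We take $U_{n_1}$ as the treated set. Let
$$x_j:=f_1(U_j)\ge0,\qquad y_j:=F_0-f_0(U_j^c)\ge0.$$
Then $(x_n,y_n)=(F_1,F_0)$ and $(x_{n_1},y_{n_1})=(Q_1,F_0-Q_0)$.

Fix $j>n_1$. Write $\mathbb E_j$ for expectation given $U_j$, and put $D:=x_j-x_{j-1}$ and $D':=y_j-y_{j-1}$. By (9),
$$0\le D\le\min\{1,x_j\},\qquad\mathbb E_j[D]=\frac{x_j}{j-1},\qquad0\le D'\le1,\qquad\mathbb E_j[D']\ge\frac{n-j}{n-j+1}\cdot\frac{y_j}{j}.$$
The last inequality is trivial for $j=n$. For $j<n$, the squared deviations of all the $Y_i(0)$ from $\bar Y_{U_j^c}(0)$ sum to at least $F_0$, and the units in $U_j^c$ contribute $f_0(U_j^c)$. So the units in $U_j$ contribute at least $y_j$.

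*The exponents.* For $n_1\le j\le n$, define $\beta_j,\nu_j\ge0$ by
$$1-e^{-\beta_j}=\frac{n_1-1}{j-1}(1-e^{-\lambda_1}),\qquad e^{\nu_j}-1=(e^{\lambda_0}-1)\exp\Big(-\sum_{i=n_1+1}^jt_i\Big).$$
Thus $\beta_{n_1}=\lambda_1$ and $\nu_{n_1}=\lambda_0$. Abbreviate $\beta=\beta_{j-1}$, $\nu=\nu_{j-1}$ and $x=x_j$. The first definition gives
$$g:=e^{\beta-\beta_j}=1+\frac{e^\beta-1}{j-1}.$$
It also gives $e^{-\beta}\ge(j-n_1-1)/(j-2)$, and therefore
$$\frac1g\ge\frac{j-1}{j-2}\cdot\frac{j-n_1-1}{j-n_1}\ge\frac j{j-1}\cdot\frac{j-n_1-1}{j-n_1}.\tag{10}$$
The function $s\mapsto\log(1+(e^\nu-1)e^{-s})$ is convex, has slope $-(1-e^{-\nu})$ at zero, and equals $\nu_j$ at $s=t_j$. Hence
$$\nu-\nu_j\le t_j(1-e^{-\nu}).\tag{11}$$

*One step.* Let $\eta:=\mathbb E_j[1-e^{-\nu D'}]$. Concavity gives $\eta\ge(1-e^{-\nu})\mathbb E_j[D']$. By (10) and (11),
$$\eta/g\ge t_j(1-e^{-\nu})y_j\ge(\nu-\nu_j)y_j.$$
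We claim that
$$\mathbb E_j\big[e^{\beta D-\nu D'}\big]\le\mathbb E_j[e^{\beta D}]-\eta\le g^xe^{-\eta/g}.\tag{12}$$
The first inequality holds because $e^{\beta D}\ge1$. For the second we distinguish two cases.

If $x\ge1$, bounding the exponential by its chord on $[0,1]$ gives $\mathbb E_j[e^{\beta D}]\le g+(x-1)(g-1)$. Using $1+s\le e^s$ and $1-1/g\le\log g$,
$$\mathbb E_j[e^{\beta D}]-\eta\le g\exp\big((x-1)(1-1/g)-\eta/g\big)\le g^xe^{-\eta/g}.$$

If $x<1$, the chord on $[0,x]$ and the concavity of $s\mapsto s^x$ give
$$\mathbb E_j[e^{\beta D}]\le\frac{j-2}{j-1}+\frac{e^{\beta x}}{j-1}\le g^x.$$
As $g^x\le g$, we obtain $g^x-\eta\le g^x(1-\eta/g)\le g^xe^{-\eta/g}$. This proves (12).

Multiplying (12) by $e^{-\beta x_j+\nu y_j}$ and using the bound on $\eta/g$, we find
$$\mathbb E_j\big[e^{-\beta_{j-1}x_{j-1}+\nu_{j-1}y_{j-1}}\big]\le e^{-\beta_jx_j+\nu_jy_j}.$$
Iteration gives $\mathbb E[e^{-\lambda_1Q_1+\lambda_0(F_0-Q_0)}]\le e^{-\beta_nF_1+\nu_nF_0}$. Dividing by $e^{\lambda_0F_0}$ yields the lemma. ∎

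**Lemma B.3.** *Let $s\in(0,1)$ and $\zeta:=s/\log\frac1{1-s}$. For all $\lambda\ge0$,*
$$-\log(1-s+se^{-\lambda})\ge s\,\frac{1-e^{-\zeta\lambda}}{\zeta}.$$

*Proof.* The difference of the two sides vanishes at $0$ and at $\infty$. Its derivative has the sign of $1-se^{-\zeta\lambda}-(1-s)e^{(1-\zeta)\lambda}$. This function is concave and vanishes at zero, so once negative it stays negative. The difference is thus first non-decreasing and then non-increasing, and hence non-negative. ∎

*Proof of Theorem 4.2.* Let $\lambda>0$ and define
$$m:=n\mathbb E[\hat V_{\rm ney}],\qquad\psi(\lambda):=-\log\mathbb E\big[e^{-\lambda n\hat V_{\rm ney}}\big],\qquad\rho:=1-\epsilon.$$
For $k\in\{0,1\}$ put
$$\lambda_k:=\frac{\lambda n^2}{n_k(n_k-1)},\qquad m_k:=\frac{n^2S(k)}{n_k},\qquad c_k:=\frac{n^2}{n_k(n-1)\log\frac{n-1}{n-n_k}}.$$
Then $\lambda n\hat V_{\rm ney}=\lambda_0Q_0+\lambda_1Q_1$, $m=m_0+m_1$, $c_0\le c_1$ and $c^\star=c_1/\rho$. Write $x:=c_1\lambda$. Since $(1-e^{-c\lambda})/c$ decreases in $c$, Lemma B.3 gives
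$$-F_k\log\big(1-p_k+p_ke^{-\lambda_k}\big)\ge m_k\frac{1-e^{-c_k\lambda}}{c_k}\ge\frac{m_k}{c_1}(1-e^{-x}).\tag{13}$$

*A bound for small $\lambda$.* Lemma B.2 with $\lambda_0=0$ bounds the Laplace transform of $Q_1$ alone. Exchanging the arms gives the same bound for $Q_0$. The Cauchy–Schwarz inequality and (13) at $2\lambda$ then yield
$$\psi(\lambda)\ge\frac m{c_1}\cdot\frac{1-e^{-2x}}2.\tag{14}$$

*A bound for large $\lambda$.* Suppose $\epsilon<1/2$. Let $T_0:=\sum_{j=n_1+1}^n\frac1{j-1}$, which is at least $\log\frac{n-1}{n_1}$. By partial fractions,
$$T\ge\sum_{j=n_1+1}^n\frac1{j-1}\Big(1-\frac1{n-j+1}-\frac1{j-n_1}\Big)\ge T_0-\frac{T_0+H_{n_0}}n-\frac{H_{n_1-1}}{n_1-1}\ge\rho\log\frac{n-1}{n_1}.$$
Thus $e^{-T}\le(1-p_0)^\rho$. By concavity of $s\mapsto s^\rho$,
$$e^{-\lambda_0}+(1-e^{-\lambda_0})e^{-T}\le\big(1-p_0+p_0e^{-\lambda_0}\big)^\rho.$$
Lemma B.2 and (13) now give
$$\psi(\lambda)\ge\frac m{c_1}\,\rho\,(1-e^{-x}).\tag{15}$$

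*Combining the bounds.* We show that
$$\psi(\lambda)\ge\frac m{c_1}\cdot\frac{x}{1+x/\rho}=\frac{m\lambda}{1+c^\star\lambda}.\tag{16}$$
If $\rho=1/2$, this follows from (14) and $1-e^{-s}\ge s/(1+s)$. If $\rho>1/2$ and $e^x\ge1+x/\rho$, it follows from (15). In the remaining case, $1/\rho>(e^x-1)/x\ge1+x/2$. Then
$$\frac2{1-e^{-2x}}=1+\coth x\le1+\frac1x+\frac x3\le\frac1x+\frac1\rho,$$
and (16) follows from (14).

For $0<t<m$, we use Markov's inequality with the deterministic value $\lambda=(\sqrt{m/t}-1)/c^\star$:
$$\mathbb P(n\hat V_{\rm ney}\le t)\le e^{\lambda t-\psi(\lambda)}\le\exp\big(-(\sqrt m-\sqrt t)^2/c^\star\big).$$
Choosing $\sqrt t=\sqrt m-\sqrt{c^\star\log(1/\delta)}$ proves (4). If this number is not positive, (4) holds trivially.

Finally, $\epsilon=\mathcal O(\log(n_1)/n_1)$, because $(n-1)/n_1\ge3/2$ and $H_{n_0}/n\le H_{n_1}/n_1$. By concavity of the logarithm, the ratio of $\log\frac n{n_0}$ to $\log\frac{n-1}{n_0}$ lies between $1$ and $n_1/(n_1-1)$. This gives the stated expansion of $c^\star$. ∎

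### B.3. Lower Bounds

*Proof of Proposition 4.3.* For (i) and (ii), fix $\theta\in(0,1/2)$ and $s\ge0$. For $n\ge s^2$, consider the population
$$Y_i(1)=\mathbf 1\{i\le\theta n\},\qquad Y_i(0)=(1-s/\sqrt n)\,Y_i(1).$$
Put $\omega:=\sqrt{\theta(1-\theta)}$. Then
$$w=(1-ps/\sqrt n)u,\qquad d=su/\sqrt n,\qquad\|u\|^2/n\to\omega^2,\qquad V\to\omega^2/(pq)>0.$$
By the central limit theorem for the hypergeometric distribution,
$$G_n:=\frac{\sqrt{pq}}{\omega\sqrt n}\langle u,\xi\rangle\to\mathcal N(0,1)$$
in distribution. As the $Y_i(1)$ are binary and $\sum_i\xi_i=0$, we also have $\sum_i\xi_iu_i^2=(1-2\bar Y(1))\langle u,\xi\rangle$. In Lemma B.1, it follows that $A_1=\mathcal O_P(\sqrt n)$ and that $A_2,A_3=\mathcal O_P(1)$. In particular, $\hat V_{\rm ney}-V\to0$ in probability.

(i) Take $s=0$. Lemma B.1 gives
$$\sqrt n\,(V-\hat V_{\rm ney})=-\gamma(1-2\theta)\frac{\omega}{\sqrt{pq}}G_n+o_P(1).$$
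Dividing by $V^{1/2}+\hat V_{\rm ney}^{1/2}$, we find
$$\sqrt n\,\big(V^{1/2}-\hat V_{\rm ney}^{1/2}\big)=-\tfrac12\gamma(1-2\theta)G_n+o_P(1).$$
The claim follows on choosing $\theta$ so small that $\gamma(1-2\theta)z_\delta/2>t$.

(ii) Here $A_1=0$, and $A_3=\hat V_{\rm ney}\to4\omega^2$ in probability. Dropping the non-negative term $\xi^TM\xi$ gives
$$n(V-\hat V_{\rm ney})\ge-4(1-2\theta)s\omega G_n-s^2\omega^2-4\omega^2+o_P(1).$$
Choose $z\in(0,z_\delta)$ and $\theta$ such that $t':=4z^2(1-2\theta)^2-4\omega^2>t$, and set $s=2z(1-2\theta)/\omega$. On the event $\{G_n\le-z\}$, the right-hand side is at least $t'+o_P(1)$. The probability of this event tends to $1-\Phi(z)>\delta$.

(iii) Let $Y_1(1)=1$ and let all other potential outcomes be zero. Then $\mathbb E[\hat V_{\rm ney}]=1/(np)$ and $\mathbb P(\hat V_{\rm ney}=0)=q$. For every $\delta<q$, the inequality must therefore hold at $\hat V_{\rm ney}=0$, which means $1/p\le c\log(1/\delta)$. Let $\delta\uparrow q$. ∎

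### B.4. Confidence Intervals

*Proof of Proposition 4.4.* By Lemma B.1, $n(\hat\tau_n-\tau_n)=\langle w,\xi\rangle$ and $\|w\|^2=(n-1)pqV$. Also $\|w\|_\infty\le1$. Apply (7) to $h=\pm w$ and use $\Gamma(n-1)/n^2\le\Gamma/n\le1/n'$. This shows that the first interval, with $V$ in place of $\bar V_\delta$, misses $\tau_n$ with probability at most $2e^{-\ell}=\alpha-\delta$.

If $n_0=n_1$, then $\sigma^2\|w\|^2=\Gamma(n-1)V$. The Chernoff bound from (6) shows that $|\hat\tau_n-\tau_n|>\sqrt{2\ell V/n'}$ has probability at most $\alpha-\delta$.

In both cases, a union bound with $\mathbb P(V>\bar V_\delta)\le\delta$ completes the proof. ∎

### B.5. Stratified Randomized Experiments

*Proof of Proposition 4.5.* We have $n\hat V^{\rm S}=\sum_jN_j\hat V^j_{\rm ney}$ with independent summands. Adding (16) over the strata gives (16) for $\hat V^{\rm S}$, with the largest stratum constant. The first claim then follows as in the proof of Theorem 4.2.

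In a balanced stratum, $A_1=0$ and $\theta_2=8\Gamma r$, with all quantities computed within that stratum. Lemma B.1, inequality (8) and Jensen's inequality give
$$\mathbb E\Big[\exp\Big(\frac{(N_j-H_{N_j})(V^j-\hat V^j_{\rm ney})}{8}\Big)\Big]\le\mathbb E\big[e^{rA_2/\theta_2}\big]\le r^{-r/2}\le2^{1/4},$$
where the last step uses $r\in[1/2,1]$. By Jensen's inequality again, the bound $2^{1/4}$ persists when $N_j-H_{N_j}$ is replaced by the smaller number $N_j/\kappa$. Multiplying over the strata yields
$$\mathbb E\Big[\exp\Big(\frac{n(V-\hat V^{\rm S})}{8\kappa}\Big)\Big]\le2^{J/4}.$$
Markov's inequality gives the second claim. ∎
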